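\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\bar\Sigma}

\title{Rewind or Replay? Near-Optimal Noise for\\ Stochastic Gradient Descent Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified unlearning asks for a model that cannot be told apart from one retrained without the deleted data. Mu and Klabjan proved that ``Rewind-to-Delete'' (R2D) achieves this for projected stochastic gradient descent (SGD) with output noise $\tilde O(\Sigma_K/(\eps\delta))$, where $\Sigma_K$ bounds the expected distance to the retrained model after $K$ steps are rewound. We improve this theorem for strongly convex, convex, and nonconvex losses. First, we determine the least noise that R2D needs, exactly for convex losses and within a factor of two otherwise. Its dependence on $1/\delta$ is polylogarithmic. Second, we give an unlearning algorithm for the same training run that needs polynomially less noise than R2D can attain. It replays a random subset of the stored updates, and with $Q$ gradient evaluations its noise decays as $Q^{-1/2}$. Third, for budgets below one pass over the data and under explicit conditions on the parameters, we prove that no black-box first-order algorithm does better, up to logarithmic factors. The optimal noise there is $\tilde\Theta(\eps^{-1}\Sigma_0\sqrt{\eta LT_*/Q})$ in all three classes, where $\eta$ is the step size, $L$ is the smoothness constant, and $T_*$ is an effective number of training steps.
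\end{abstract}

\section{Introduction}

The goal of machine unlearning is to delete part of the training set from a trained model at a lower cost than retraining \cite{cao}. An unlearning algorithm is $(\eps,\delta)$-certified if its output and the retrained model are indistinguishable in the sense of differential privacy \cite{ginart,guo}. The usual route is to move the weights close to the retrained weights and hide the remaining gap with Gaussian noise. Noise degrades the model, so the central question is how little noise a given amount of computation allows.

Mu and Klabjan \cite{mk} study this question when the model is trained by ordinary SGD and noise is added only to the output. We call this the black-box setting. They analyze stochastic versions of R2D \cite{r2d}, which redoes the last $K$ of $T$ steps on the retained data, and of ``Descent-to-Delete'' (D2D) \cite{neel}, which appends $K$ such steps. Their main theorem certifies projected R2D at level $(\eps,2\delta)$ with noise
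\begin{equation}\label{eq:old}
\sigma=c_{\eps,\delta}\,\frac{\Sigma_K}{\delta},\qquad c_{\eps,\delta}=\frac{\sqrt{2\log(1.25/\delta)}}{\eps},
\end{equation}
where $\Sigma_K$ is a bound on the expected sensitivity. The factor $1/\delta$ is very large for the values of $\delta$ used in privacy. In addition, $\Sigma_K$ falls slowly with $K$. For convex losses it is proportional to $T-K$, so halving the noise costs half of a retraining run.

We show that the first limitation comes from the analysis and the second from the algorithm, and we overcome both. Our algorithm, PSGD-Replay, estimates the \emph{difference} between the retraining and training trajectories. Training has already paid for the large gradients that the two runs share. What remains is a sum of small or rare terms, which can be subsampled accurately. The price is storage, since Replay keeps many iterates and R2D keeps one. Our contributions are the following.
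\begin{itemize}
\item We characterize the least noise for projected R2D by a one-dimensional Gaussian mixture. In particular, we remove the factor $1/\delta$ from \eqref{eq:old} without changing the algorithm or the assumptions (Theorem~\ref{thm:r2d}).
\item We prove that PSGD-Replay is certified with noise decaying as $Q^{-1/2}$ in the number of gradient evaluations, under the same assumptions on the loss (Theorem~\ref{thm:replay}).
\item We prove a matching lower bound, including the factor $1/\eps$, for all first-order algorithms, even those that store the entire training run (Theorem~\ref{thm:lower}).
\item On unbounded domains, we dispense with the gradient-noise assumption of \cite{mk} and remove the noise floor from its D2D guarantee (Theorem~\ref{thm:unb}).
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Noise with a budget of $Q$ per-sample gradients, up to logarithmic factors, in the parameter range of Theorem~\ref{thm:lower}. Each row holds for strongly convex, convex, and nonconvex losses.}
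\begin{tabular}{lll}
\toprule
\textbf{Algorithm}&\textbf{Noise}&\textbf{Stored iterates}\\\midrule
R2D \cite{mk}&$\Sigma_0/(\eps\delta)$ suffices&one\\
R2D (Theorem~\ref{thm:r2d})&$\Sigma_0/\eps$ suffices and is necessary&one\\
Replay (Theorem~\ref{thm:replay})&$(\Sigma_0/\eps)\sqrt{\eta LT_*/Q}$ suffices&$O(T)$; $O(Q)$ without projection\\
Any (Theorem~\ref{thm:lower})&$(\Sigma_0/\eps)\sqrt{\eta LT_*/Q}$ is necessary&unlimited\\\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Certified unlearning.} Our setting, coupling, and contraction estimates come from \cite{mk}; the estimates go back to stability analyses of SGD \cite{hrs}. The methods of \cite{chien,koloskova} add noise at every step. Recent work calibrates noise to the individual point or the retained data \cite{benarroch,heinzler}, and studies the statistical cost of unlearning when the learner may be chosen freely \cite{regehr}.

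The closest algorithm to ours is Variance-Reduced Unlearning \cite{vru}. It samples gradient differences in the manner of SVRG \cite{svrg} and adds a term from the deleted points. Its noise is $\tilde O(\eps^{-1}(Gp/\mu)(L/\mu)Q^{-1/2})$ when a fraction $p\le1/2$ of the data is deleted, gradients are bounded by $G$, and the loss is $\mu$-strongly convex. It starts at an exact minimizer and targets an exact minimizer. We use the same kind of control variate along a moving trajectory. This lets us target the actual output of $T$ steps of SGD and drop convexity. In the strongly convex case our bound has $\sqrt{L/\mu}$ in place of $L/\mu$, although the two targets differ.

\textbf{Cached trajectories.} DeltaGrad \cite{deltagrad} corrects a stored trajectory with quasi-Newton updates, and its analysis uses strong convexity and a Lipschitz Hessian. Qiao et al.\ \cite{qiao} linearize the difference between the trajectories and precompute a vector for each sample with Hessian-vector products. Replay evaluates no derivatives during training beyond those of SGD, and it does not linearize.

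\textbf{Techniques.} Chernoff bounds on the sensitivity of SGD appear in \cite{fv,wang}. The reduction of vector Gaussian mixtures to scalar ones is due to \cite{mog}. Our concentration argument adapts the potential function of Pinelis \cite{pinelis}. Our lower bound exploits the poor polynomial approximation of a kink, an idea from the estimation of nonsmooth functionals \cite{lns}.

\section{Algorithm}

Let $\cD$ be a dataset of $n$ points, let $Z\subset\cD$ contain the $m$ points to be deleted, and put $\cD'=\cD\setminus Z$ and $p=m/n\in(0,1)$. Fix a closed convex set $\cC\subseteq\R^d$ with projection $\Pi$, and a point $\theta_0\in\cC$. The learning algorithm $A$ is projected SGD (PSGD). It draws $z_{tj}$ independently and uniformly from $\cD$ and computes
\begin{equation}\label{eq:psgd}
v_t=\theta_{t-1}-\frac\eta b\sum_{j=1}^b\nabla\ell(z_{tj};\theta_{t-1}),\qquad\theta_t=\Pi(v_t),\qquad t=1,\dots,T.
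\end{equation}
It releases $\theta_T+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I)$. Retraining uses the same parameters on $\cD'$, and we write $\theta'_t$ for its iterates.

\begin{definition}
Random variables $X,Y$ are $(\eps,\delta)$-indistinguishable if $\Pb[X\in O]\le e^\eps\Pb[Y\in O]+\delta$ for every measurable $O$, and likewise with $X$ and $Y$ exchanged. An unlearning algorithm is $(\eps,\delta)$-certified if, for every $\cD$ of size $n$ and every $Z$ of size $m$, its output and $A(\cD')$ are $(\eps,\delta)$-indistinguishable.
\end{definition}

As in \cite{mk}, the unlearning algorithm may use noiseless iterates saved during training. R2D takes $K<T$ steps on $\cD'$ from $\theta_{T-K}$, and D2D takes $K$ steps on $\cD'$ from $\theta_T$. Both then add fresh noise $\xi'\sim\mathcal N(0,\sigma^2I)$.

To describe Replay, call $(t,j)$ a \emph{hit} if $z_{tj}\in Z$. At a hit, let $z'_{tj}$ be a fresh uniform point of $\cD'$. Otherwise let $z'_{tj}=z_{tj}$. Define
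\begin{align*}
J_{tj}(u)&=\nabla\ell(z'_{tj};\theta_{t-1}+u)-\nabla\ell(z'_{tj};\theta_{t-1}),\\
f_{tj}(\theta)&=\nabla\ell(z'_{tj};\theta)-\nabla\ell(z_{tj};\theta),\\
P_t(u)&=\Pi(v_t+u)-\Pi(v_t).
\end{align*}
If retraining uses the samples $z'_{tj}$, then $\Delta_t=\theta'_t-\theta_t$ satisfies the identity
\begin{equation}\label{eq:delta}
\Delta_t=P_t\Big(\Delta_{t-1}-\frac\eta b\sum_{j}\big[J_{tj}(\Delta_{t-1})+f_{tj}(\theta_{t-1})\big]\Big),\qquad\Delta_0=0.
\end{equation}
The terms $J_{tj}$ are small when $\Delta_{t-1}$ is small, and $f_{tj}$ vanishes except at hits. Replay samples $O(Q)$ terms of each kind from the last $W$ steps, using the rates and stride
\[
q=\min\{1,Q/(bW)\},\qquad q'=\min\{1,q/p\},\qquad s=\lceil W/Q\rceil.
\]
The hits are not known during training, so we evaluate $f_{tj}$ at a nearby saved iterate. The \emph{anchors} are $\theta_{T-W},\theta_{T-W+s},\dots$, and $\bar\theta_t$ denotes the last anchor at or before time $t$.

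\begin{algorithm}[H]
\caption{PSGD-Replay Learning Algorithm}
\begin{algorithmic}
\STATE Draw independent marks $\chi_{tj}\sim\mathrm{Bernoulli}(q)$ for $T-W<t\le T$ and $j\le b$.
\STATE Run \eqref{eq:psgd} and release $\theta_T+\xi$.
\STATE Save the marks, the sampled indices, $\theta_T$, the anchors, and each $\theta_{t-1}$ for which some $\chi_{tj}=1$.
\STATE If $\cC\ne\R^d$, also save $v_t$ for $t>T-W$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{PSGD-Replay Unlearning Algorithm}
\begin{algorithmic}
\STATE For $t>T-W$, draw independent $\chi'_{tj}\sim\mathrm{Bernoulli}(q')$ at hits, and set $\chi'_{tj}=0$ elsewhere.
\STATE If $\sum_{t,j}(\chi_{tj}+\chi'_{tj})>5Q$, stop and return $\theta_T+\xi'$. Otherwise set $u_{T-W}=0$.
\FOR{$t=T-W+1,\dots,T$}
\STATE $u_t=P_t\Big(u_{t-1}-\dfrac\eta b\displaystyle\sum_j\Big[\dfrac{\chi_{tj}}{q}J_{tj}(u_{t-1})+\dfrac{\chi'_{tj}}{q'}f_{tj}(\bar\theta_{t-1})\Big]\Big)$
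\ENDFOR
\STATE Return $\theta_T+u_T+\xi'$.
\end{algorithmic}
\end{algorithm}

Unlearning evaluates at most $10Q$ per-sample gradients, compared with $bK$ for R2D and $bT$ for retraining. Gradient evaluations are our measure of cost. If $\cC=\R^d$, then $P_t$ is the identity, unmarked steps are skipped, and the expected number of saved iterates is $O(Q)$. Otherwise Replay saves $O(W)$ vectors and performs $O(W)$ projections.

\section{Analyses}

Except in Section~\ref{sec:unb}, we use the following assumption. It is the assumption of the main theorem of \cite{mk}, without the requirement that $\cC$ be bounded.

\begin{assumption}\label{ass}
For every $z$, the gradient $\nabla\ell(z;\cdot)$ is $L$-Lipschitz on $\R^d$ and has norm at most $G$ on $\cC$, where $L,G>0$.
\end{assumption}

We treat three classes, each with a factor $\gamma$ that bounds the expansion of a gradient step.
\begin{itemize}
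\item[(N)] General losses, with $\gamma=1+\eta L$.
\item[(C)] Each $\ell(z;\cdot)$ is convex and $\eta\le2/L$, with $\gamma=1$.
\item[(SC)] Each $\ell(z;\cdot)$ is $\mu$-strongly convex, $0<\mu<L$, and $\eta\le2/(L+\mu)$, with $\gamma=1-\eta\mu$.
\end{itemize}
Define
\[
\Sigma_K=2\eta Gp\sum_{k=K}^{T-1}\gamma^k,\qquad
w_K=\frac{2\eta G}{b}\max_{K\le k<T}\gamma^k,\qquad
T_*=\frac{\sum_{k=0}^{T-1}\gamma^k}{\max_{0\le k<T}\gamma^k}.
\]
In (N) and (C), $\Sigma_K$ equals the sensitivity bound of \cite{mk}. In (SC) it is no larger.\footnote{The strongly convex bound derived in the appendix of \cite{mk} is $2\eta Gp(\tilde\gamma^K-\tilde\gamma^T)/(1-\tilde\gamma)$ with $\tilde\gamma=\sqrt{1-\eta\mu}$. The statement in their main text has $\mu$ in place of $1-\tilde\gamma$. We compare with the derived bound.} The quantity $w_K$ bounds the effect of one hit. The effective horizon $T_*$ equals $T$ in (C). It is of order $\min\{T,1/(\eta\mu)\}$ in (SC), and of order $\min\{T,1/(\eta L)\}$ in (N) when $\eta L\le1$. Note that $\Sigma_0/w_0=pbT_*$ is the expected number of hits in $T_*$ steps.

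Our upper bounds rest on the next lemma. Its first part is a conditional form of the reduction in \cite{mog}, and its second part is the argument used in \cite{mk}.

\begin{lemma}\label{lem:gauss}
Let $x,y$ be random vectors on a common probability space, and let $\xi\sim\mathcal N(0,\sigma^2I)$ and $\zeta\sim\mathcal N(0,\sigma^2)$ be independent of everything else.
\begin{enumerate}
\item Suppose $\|x-y\|\le R$, where $R$ is independent of $y$. If $\zeta$ and $R+\zeta$ are $(\eps,\delta)$-indistinguishable, then so are $x+\xi$ and $y+\xi$.
\item Suppose $\Pb[\|x-y\|>r]\le\delta<1$, $0<\eps\le1$, and $\sigma\ge c_{\eps,\delta}r$. Then $x+\xi$ and $y+\xi$ are $(\eps,2\delta)$-indistinguishable.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{app:gauss}.

\subsection{PSGD-R2D: The Least Noise for Rewinding}

Let $bh_t$ be independent $\mathrm{Binomial}(b,p)$ variables for $t\le T-K$, and let $h_t=0$ for $t>T-K$. Set $R_0=0$ and
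\[
R_t=\begin{cases}
R_{t-1}+\eta(1-h_t)\min\{LR_{t-1},2G\}+2\eta Gh_t&\text{in (N)},\\
\gamma R_{t-1}+2\eta Gh_t&\text{in (C) and (SC)}.
\end{cases}
\]
Let $\sigma_R$ be the infimum of the $\sigma$ for which the scalars $\zeta$ and $R_T+\zeta$ are $(\eps,\delta)$-indistinguishable. Let $\sigma^\star$ be the infimum of the $\sigma$ for which PSGD-R2D is $(\eps,\delta)$-certified for every dimension, bounded domain, initial point, and loss in the class.

\begin{theorem}\label{thm:r2d}
Under Assumption~\ref{ass}, the following hold for $\eps>0$ and $0<\delta<1$.
\begin{enumerate}
\item In (C), $\sigma^\star=\sigma_R$. In (N) and (SC), $\sigma_R/2\le\sigma^\star\le\sigma_R$.
\item If $\eps\le1$, PSGD-R2D is $(\eps,2\delta)$-certified with
\[
\sigma=c_{\eps,\delta}\min\big\{\Sigma_K/\delta,\;2\Sigma_K+w_K\log(1/\delta)\big\}.
\]
\item If $\delta\le\eps\le1/20$, $\Sigma_K\ge8w_K$, and $\gamma^T\le1/p$, then $\sigma^\star\ge\Sigma_K/(96\eps)$.
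\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:r2d}.

Part 2 never exceeds \eqref{eq:old}, and it is at most $3\delta$ times \eqref{eq:old} once $\Sigma_K\ge w_K\log(1/\delta)$. By parts 1 and 3, a substantial further gain requires a different algorithm.

\subsection{PSGD-Replay: Replaying with Projected SGD}

\begin{theorem}\label{thm:replay}
Suppose Assumption~\ref{ass} holds. Let $0<\eps\le1$, $0<\delta<1$, and $\Lambda=\log(5/\delta)$. Choose the parameters as follows.
\begin{itemize}
\item In (N), let $W=T$, $\Gamma=(1+\eta LT)^2$, and $\bS=2\Sigma_0+w_0\Lambda$.
\item In (C) with $\eta\le1/L$, let $W=T$, $\Gamma=1+\eta LW$, and $\bS=4\eta GpW+2\eta G\Lambda/b$.
\item In (SC) with $\eta\le1/L$, let $W=\min\{T,\lceil\log Q/(2\eta\mu)\rceil\}$, and define $\Gamma$ and $\bS$ from $W$ as in (C).
\end{itemize}
If the integer $Q$ satisfies $Q\ge16\Gamma\Lambda$, then PSGD-Replay evaluates at most $10Q$ gradients and is $(\eps,2\delta)$-certified with
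\[
\sigma=5\,c_{\eps,\delta}\,\bS\sqrt{\Gamma\Lambda/Q}.
\]
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:replay}.

For convex losses, spending a fraction $q$ of the cost of retraining multiplies the sensitivity by $1-q$ under R2D and by $\tilde O(\sqrt{\eta L/(bq)})$ under Replay, provided $\eta LT\ge1$. The budget needed for a given reduction depends on $\eta LT$, which can be far smaller than $T$.

\subsection{Optimality of Replaying}

A \emph{$Q$-query algorithm} is given the parameters, the domain, the indices of $Z$, and the training transcript. The transcript contains all random choices, all iterates, and the values and gradients of the sampled losses at the iterates where they were sampled. The algorithm may then make at most $Q$ adaptive queries, each returning the value and gradient of one sample's loss at a point of its choice. It has no other access to the data. Its memory, running time, and output distribution are unrestricted. R2D, D2D, and Replay all have this form.

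\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Fix one of the three classes, with $L\ge2\mu$ in (SC). Let $0<\delta\le\eps\le1/200$, $p\le1/2$, $T_*\ge2$, and $\eta L\le1\le\eta LT$. Suppose that
\[
\max\{\gamma^T,\eta LT_*\}\le\frac1p,\qquad
pbT_*\ge64\log\frac T\eps,\qquad
8\eta LT_*\le Q\le\frac{c\min\{n,bT_*\}}{\log^4(1/\eps)}.
\]
If a $Q$-query algorithm is $(\eps,\delta)$-certified for all losses in the class that satisfy Assumption~\ref{ass} on a bounded interval $\cC\subset\R$, then
\[
\sigma\ge\frac{c\,\Sigma_0}{\eps\log^2(1/\eps)}\sqrt{\frac{\eta LT_*}{Q}}.
\]
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:lower}.

The displayed conditions say that the deleted fraction is small, that deleted points are sampled at least logarithmically often, and that the budget is below one pass over the data and below the cost of $T_*$ steps.

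\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}, the least noise for which a certified $Q$-query algorithm exists is
\[
\tilde\Theta\bigg(\frac{\Sigma_0}{\eps}\sqrt{\frac{\eta LT_*}{Q}}\bigg),
\]
where $\tilde\Theta$ hides powers of $\log(n/\delta)$. PSGD-R2D with $bK\le Q$ needs noise at least $\Sigma_0/(192\eps)$.
\end{corollary}
\noindent\textit{Proof.} See Appendix~\ref{app:cor}.

For example, take convex losses with $b=1$, $T=n$, $\eta=1/(L\sqrt n)$, $m=\sqrt n$, and $Q=n^{0.9}$. Replay then needs less noise than any analysis of R2D could certify, by a factor of $n^{0.2}$ up to logarithms. For nonconvex losses, $\Sigma_0$ grows like $(1+\eta L)^T$. The corollary shows that no algorithm avoids this growth within the stated range.

\subsection{SGD-R2D and SGD-D2D: Unbounded Domains}\label{sec:unb}

\begin{theorem}\label{thm:unb}
Let $\cC=\R^d$. Suppose that each $\ell(z;\cdot)$ is nonnegative, has an $L$-Lipschitz gradient, and satisfies $\ell(z;\theta_0)\le\ell_0$. In (C) and (SC), let $\eta\le1/L$. Define $G_t/\sqrt{2L\ell_0}$ to be $\gamma^t$ in (N), $1+\sqrt{\eta Lt}$ in (C), and $1+\sqrt{L/\mu}$ in (SC). For $0<\eps\le1$ and $0<\delta<1$, the following algorithms are $(\eps,2\delta)$-certified.
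\begin{enumerate}
\item SGD-R2D with $\sigma=c_{\eps,\delta}\big(2p\sum_ta_t+b^{-1}\log(1/\delta)\max_ta_t\big)$, where $a_t=2\eta G_{t-1}\gamma^{T-t}$ for $1\le t\le T-K$.
\item In (C) and (SC), Replay with the parameters of Theorem~\ref{thm:replay} and $G=G_T$.
\item In (SC), SGD-D2D with any $T$ and $K$, and
\[
\sigma=c_{\eps,\delta}\bigg[\gamma^KG_T\Big(\frac{4p}{\mu}+\frac{2\eta\log(1/\delta)}{b}\Big)+\gamma^T\sqrt{\frac{2\ell_0}{\mu}}\bigg].
\]
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:unb}.

The corresponding results in \cite{mk} also assume a relative bound on the second moment of the stochastic gradient, and they depend polynomially on $1/\delta$. Their D2D sensitivity contains a term of order $\sqrt\eta$ that persists as $K$ and $T$ grow. The noise in part 3 tends to zero geometrically, with no restriction on $p$.

\section{Conclusion}

We determined how much noise stochastic rewinding needs and showed that replaying a sample of the training run needs polynomially less. In the range of Theorem~\ref{thm:lower}, Replay is optimal up to logarithmic factors for strongly convex, convex, and nonconvex losses. Rewinding keeps the advantage of storing a single checkpoint. Our results are theoretical, and we have not evaluated Replay experimentally.

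\section*{Impact Statement}

As with R2D, the certificate covers the unlearned model. It does not cover the saved iterates, which depend on the deleted data and must be protected or erased.

\appendix
\section{Proofs}

\subsection{Overview}

Appendices~\ref{app:help}--\ref{app:couple} contain the tools shared by the proofs. Appendices~\ref{app:r2d}--\ref{app:unb} prove the four theorems in order. We write $\Phi$ for the standard normal distribution function.

\subsection{Helper lemmas}\label{app:help}

We use the following standard facts.
\begin{itemize}
\item[(F1)] If $\|x-y\|\le r$, $0<\eps\le1$, $0<\delta<1$, and $\sigma\ge c_{\eps,\delta}r$, then $\mathcal N(x,\sigma^2I)$ and $\mathcal N(y,\sigma^2I)$ are $(\eps,\delta)$-indistinguishable \cite{dr}.
\item[(F2)] The probabilities that two $(\eps,\delta)$-indistinguishable variables assign to an event differ by at most $1-e^{-\eps}+\delta\le\eps+\delta$.
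\item[(F3)] For $x\ge0$, $\Phi(x)-\frac12\ge\frac13\min\{x,1\}$.
\item[(F4)] A convex function $F$ with $L$-Lipschitz gradient satisfies $\|\nabla F(x)-\nabla F(y)\|^2\le L\langle\nabla F(x)-\nabla F(y),x-y\rangle$.
\item[(F5)] A polynomial of degree at most $\kappa$ that is bounded in absolute value by $1$ on $[-1,1]$ is bounded by $\cosh(\kappa\operatorname{arccosh}y)$ at each $y\ge1$ \cite{rivlin}.
\end{itemize}

\begin{lemma}\label{lem:chern}
Let $X=\sum_ia_iB_i$, with independent Bernoulli variables $B_i$ and $0\le a_i\le w$. Then $\Pb[X>2\E X+w\Lambda]\le e^{-\Lambda}$.
\end{lemma}
\begin{proof}
Since $e^x\le1+2x$ on $[0,1]$, we have $\E e^{X/w}\le e^{2\E X/w}$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[cf.\ \cite{pinelis}]\label{lem:cosh}
Let $Y_i$ be independent mean-zero vectors with $\lambda\|Y_i\|\le1$, where $\lambda>0$. For every fixed $y$,
\[
\E\cosh\Big(\lambda\Big\|y+\sum_iY_i\Big\|\Big)\le\cosh(\lambda\|y\|)\exp\Big(\lambda^2\sum_i\E\|Y_i\|^2\Big).
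\]
\end{lemma}
\begin{proof}
The function $\phi(y)=\cosh(\lambda\|y\|)$ is smooth. Its Hessian has eigenvalues $\lambda^2\phi(y)$ and $\lambda\sinh(\lambda\|y\|)/\|y\|\le\lambda^2\phi(y)$. Also $\phi(y+xY_i)\le e^x\phi(y)$ for $x\in[0,1]$. Since $\int_0^1(1-x)e^x\,dx\le1$, Taylor's formula gives $\E\phi(y+Y_i)\le\phi(y)(1+\lambda^2\E\|Y_i\|^2)$. Apply this to one summand at a time.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

For part 1, fix a set $O$ and define $a=a(y)\in[-\infty,\infty]$ by $\Pb[y+\xi\in O\mid y]=\Phi(a)$. The Neyman--Pearson lemma for two Gaussians whose means are at most $R$ apart gives
\[
\Phi(a-R/\sigma)\le\Pb[x+\xi\in O\mid x,y,R]\le\Phi(a+R/\sigma).
\]
Conditioning on $y$ fixes $a$ and does not change the law of $R$. The hypothesis, applied to the sets $[-a\sigma,\infty)$ and $(-\infty,a\sigma]$, gives
\[
\E_R\Phi(a+R/\sigma)\le e^\eps\Phi(a)+\delta,\qquad\Phi(a)\le e^\eps\E_R\Phi(a-R/\sigma)+\delta.
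\]
Combine these inequalities and average over $y$. For part 2, condition on $(x,y)$ and apply (F1) when $\|x-y\|\le r$. The remaining event adds at most $\delta$. \qed

\subsection{Coupling and contraction}\label{app:couple}

Let $H_{tj}$ indicate a hit. Whatever the value of $H_{tj}$, the point $z'_{tj}$ is uniform on $\cD'$, and the pairs $(H_{tj},z'_{tj})$ are independent across $(t,j)$. Thus the run $\theta'_t$ on the samples $z'_{tj}$ is a valid retraining run, and it is \emph{independent of all the $H_{tj}$}.

A gradient step on a fixed batch is $\gamma$-Lipschitz. In (N) this is the triangle inequality, and in (C) it follows from (F4). In (SC), write the batch loss as $\frac\mu2\|\cdot\|^2+F$, where $F$ is convex with $(L-\mu)$-Lipschitz gradient. The step is then $\gamma(\mathrm{Id}-(\eta/\gamma)\nabla F)$, and $\eta/\gamma\le2/(L-\mu)$, so the claim follows from (C).

Let $x_t$ be the run that uses $z_{tj}$ for $t\le T-K$ and $z'_{tj}$ afterwards. Then $x_T$ has the law of the noiseless R2D output. Put $h_t=b^{-1}\sum_jH_{tj}$ for $t\le T-K$, and $h_t=0$ afterwards. Projection is nonexpansive and $\|f_{tj}\|\le2GH_{tj}$ on $\cC$, so
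\begin{equation}\label{eq:step}
\|x_t-\theta'_t\|\le\gamma\|x_{t-1}-\theta'_{t-1}\|+2\eta Gh_t.
\end{equation}
This uses the gradient bound only at the training iterate $x_{t-1}=\theta_{t-1}$, for $t\le T-K$. Hence $\|x_t-\theta'_t\|\le S_t$, where
\[
S_t=2\eta G\sum_{k=1}^t\gamma^{t-k}h_k.
\]
The variable $S_T$ is a weighted sum of independent Bernoulli variables, with mean $\Sigma_K$ and weights at most $w_K$. By Lemma~\ref{lem:chern}, for every $\Lambda>0$,
\begin{equation}\label{eq:tail}
\Pb[S_T>2\Sigma_K+w_K\Lambda]\le e^{-\Lambda}.
\end{equation}

\subsection{PSGD-R2D}\label{app:r2d}

\textbf{Part 1.} We claim that $\|x_t-\theta'_t\|\le R_t$. In (C) and (SC) this is \eqref{eq:step}. In (N), the two gradients at position $(t,j)$ differ by at most $\min\{L\|x_{t-1}-\theta'_{t-1}\|,2G\}$ when the samples agree, and by at most $2G$ otherwise. The recursion for $R_t$ is increasing in $R_{t-1}$, so the claim follows by induction. Since $R_T$ is a function of the $H_{tj}$, it is independent of $\theta'_T$. Lemma~\ref{lem:gauss} gives $\sigma^\star\le\sigma_R$.

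For the converse, take $d=1$, $\theta_0=0$, and the following derivatives of the loss.
\begin{center}
\begin{tabular}{llll}
\toprule
Class&On $\cD'$&On $Z$&$\cC$\\\midrule
(C)&$G$&$-G$&$[-\eta GT,\eta GT]$\\
(SC)&$\mu\theta$&$\mu\theta-G$&$[0,G/\mu]$\\
(N)&$-\min\{L\theta,G\}$&$-G$&$[0,\eta GT]$\\\bottomrule
\end{tabular}
\end{center}
Each example satisfies Assumption~\ref{ass}, and the projection never moves an iterate. In (C), $\theta'_T=-\eta GT$ and $x_T=\theta'_T+R_T$. In the other two cases, $\theta'_t=0$ and induction gives $x_t=R_t/2$. The lower bounds follow from the definition of $\sigma_R$ and scaling.

\textbf{Part 2.} Bound $S_T$ by Markov's inequality or by \eqref{eq:tail}, and apply part 2 of Lemma~\ref{lem:gauss}.

\textbf{Part 3.} Since $\operatorname{Var}S_T\le w_K\Sigma_K\le\Sigma_K^2/8$, Chebyshev's inequality gives $\Pb[S_T\ge\Sigma_K/2]\ge1/2$. In (C) and (SC), $R_T=S_T$. In (N), the sequence $R_t$ is nondecreasing. If $R_T\le G/L$, then
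\[
R_t=\gamma R_{t-1}+\eta h_t(2G-LR_{t-1})\ge\gamma R_{t-1}+\eta Gh_t
\]
for all $t$, so $R_T\ge S_T/2$. Otherwise $R_T>G/L\ge\Sigma_K/2$, because $\Sigma_K\le2Gp\gamma^T/L$. In every case $\Pb[R_T\ge\Sigma_K/4]\ge1/2$.

Suppose $\zeta$ and $R_T+\zeta$ are indistinguishable. Applying (F2) and (F3) to the set $(0,\infty)$ gives $\frac16\min\{\Sigma_K/(4\sigma),1\}\le2\eps$. As $12\eps<1$, we obtain $\sigma_R\ge\Sigma_K/(48\eps)$. Part 1 completes the proof. \qed

\subsection{PSGD-Replay}\label{app:replay}

The number of marks is a sum of independent Bernoulli variables with mean at most $2Q$. Since $\Lambda\le Q$, Lemma~\ref{lem:chern} shows that the algorithm stops early with probability at most $e^{-\Lambda}$. Each mark costs two gradients. Below we analyze $u_t$ without the stopping rule and add its failure probability at the end.

We first treat (N) and (C). Here $W=T$, $\gamma\ge1$, and $\bS=2\Sigma_0+w_0\Lambda$. If $q=1$, then $q'=s=1$ and $u_t=\Delta_t$. We may therefore assume $q=Q/(bT)$. Put $\beta=\eta LT$, and define $h_t$ and $S_t$ with $K=0$. By \eqref{eq:tail}, $S_T\le\bS$ except with probability $e^{-\Lambda}$. Condition on values of all $z_{tj},z'_{tj}$ for which $S_T\le\bS$. Only the independent marks remain random, and we reveal them in order of $t$.

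\textbf{Step 1: anchors.} The map
\[
M_t(u)=u-\frac\eta b\sum_jJ_{tj}(u)
\]
is $\gamma$-Lipschitz, $P_t$ is $1$-Lipschitz, and both fix $0$. Let $\bar\Delta_t$ solve \eqref{eq:delta} with $f_{tj}(\bar\theta_{t-1})$ in place of $f_{tj}(\theta_{t-1})$. By induction, $\|\bar\Delta_t\|\le S_t\le\gamma^{t-T}\bS$.

Each training step has length at most $\eta G$, so $\|\bar\theta_t-\theta_t\|\le(s-1)\eta G\le\eta GT/Q$. The function $f_{tj}$ is $2LH_{tj}$-Lipschitz. Replacing $\theta_{t-1}$ by $\bar\theta_{t-1}$ therefore changes step $t$ by at most $(\beta/Q)\,2\eta Gh_t$. Summing with weights $\gamma^{T-t}$ gives
\begin{equation}\label{eq:anchor}
\|\bar\Delta_T-\Delta_T\|\le\frac\beta Q\bS\le\frac14\bS\sqrt{\Gamma\Lambda/Q}.
\end{equation}

\textbf{Step 2: the sampling error.} Define
\begin{align*}
e_t&=\gamma^{T-t}(u_t-\bar\Delta_t),&
y_t&=\gamma^{T-t}\big(M_t(u_{t-1})-M_t(\bar\Delta_{t-1})\big),\\
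Y_{tj}&=\gamma^{T-t}\frac\eta b\Big(1-\frac{\chi_{tj}}q\Big)J_{tj}(u_{t-1}),&
Y'_{tj}&=\gamma^{T-t}\frac\eta b\Big(1-\frac{\chi'_{tj}}{q'}\Big)f_{tj}(\bar\theta_{t-1}).
\end{align*}
Write $\E_t$ for expectation given the marks before step $t$. Under this conditioning, $y_t$ is fixed and the vectors $Y_{tj},Y'_{tj}$ are independent with mean zero. The Lipschitz properties give
\begin{equation}\label{eq:err}
\|e_t\|\le\Big\|y_t+\sum_j(Y_{tj}+Y'_{tj})\Big\|,\qquad
E_t:=\|e_{t-1}\|^2-\|y_t\|^2\ge0.
\end{equation}
Let $r=4\bS\sqrt{\Gamma\Lambda/Q}\le\bS$, and let $\tau$ be the first time that $\|e_t\|>r$, with $\tau=\infty$ if there is none. For $t\le\tau$ we have $\gamma^{T-t}\|u_{t-1}\|\le r+\bS$. Therefore
\begin{equation}\label{eq:Y}
\gamma^{T-t}\|J_{tj}(u_{t-1})\|\le2L\bS,\qquad\|Y_{tj}\|\le2\beta\bS/Q.
\end{equation}

If $q'=1$, then $Y'_{tj}=0$. Otherwise $q'=Q/(pbT)$. For $0\le k<T$ we have $\gamma^{T-1}-\gamma^k\le\gamma^T-1\le\eta L\sum_{i<T}\gamma^i$. Summing over $k$ gives $T\gamma^{T-1}\le(1+\beta)\sum_{i<T}\gamma^i$. Hence $w_0/q'\le(1+\beta)\Sigma_0/Q$. Since $\Sigma_0\le\bS/2$, in both cases
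\begin{equation}\label{eq:Yp}
\|Y'_{tj}\|\le\frac{(1+\beta)\bS}{2Q},\qquad
\sum_{t,j}\E\|Y'_{tj}\|^2\le\frac{(1+\beta)\bS^2}{2Q}.
\end{equation}
Here we used $\|Y'_{tj}\|\le w_0/q'$ and $\sum_{t,j}\E\|Y'_{tj}\|^2\le w_0S_T/q'$.

\textbf{Step 3: the variance.} We show that there are numbers $\nu_t\ge0$, not depending on the marks, such that for $t\le\tau$,
\begin{equation}\label{eq:var}
\sum_j\E_t\big[\|Y_{tj}\|^2+\|Y'_{tj}\|^2\big]\le\nu_t+\frac{2\Gamma}QE_t,
\qquad\sum_{t=1}^T\nu_t\le\frac{4\Gamma\bS^2}Q.
\end{equation}
In (N), the first bound in \eqref{eq:Y} gives $\sum_j\E_t\|Y_{tj}\|^2\le4\eta^2L^2\bS^2/(bq)=4\beta^2\bS^2/(QT)$. Together with \eqref{eq:Yp} and $4\beta^2+(1+\beta)/2\le4\Gamma$, this proves \eqref{eq:var}.

In (C), we charge the variance to the decrease in distance. For any $u,u'$, put $d_j=J_{tj}(u)-J_{tj}(u')$. By (F4), Jensen's inequality, and $\eta L\le1$,
\begin{align*}
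\|M_t(u)-M_t(u')\|^2&\le\|u-u'\|^2-\frac{2\eta}{bL}\sum_j\|d_j\|^2+\frac{\eta^2}b\sum_j\|d_j\|^2\\
&\le\|u-u'\|^2-\frac\eta{bL}\sum_j\|d_j\|^2.
\end{align*}
Let $\bar E_t=\|\bar\Delta_{t-1}\|^2-\|M_t(\bar\Delta_{t-1})\|^2\ge0$. Apply the inequality to the pairs $(u_{t-1},\bar\Delta_{t-1})$ and $(\bar\Delta_{t-1},0)$ to get
\[
\sum_j\E_t\|Y_{tj}\|^2\le\frac\beta Q\cdot\frac\eta{bL}\sum_j\|J_{tj}(u_{t-1})\|^2\le\frac{2\beta}Q(E_t+\bar E_t).
\]
We have $\|\bar\Delta_t\|\le\|M_t(\bar\Delta_{t-1})\|+S_t-S_{t-1}$ and $\|M_t(\bar\Delta_{t-1})\|\le S_{t-1}$. Squaring gives
\[
\|\bar\Delta_t\|^2\le\|\bar\Delta_{t-1}\|^2-\bar E_t+S_t^2-S_{t-1}^2.
\]
Thus $\sum_t\bar E_t\le\bS^2$. With \eqref{eq:Yp} and $2\beta+(1+\beta)/2\le4\Gamma$, this proves \eqref{eq:var}.

\textbf{Step 4: concentration.} Let $\lambda=\sqrt{\Lambda Q/\Gamma}/(2\bS)$. Then $\lambda r=2\Lambda$ and $\lambda^2\sum_t\nu_t\le\Lambda$. For $t\le\tau$, \eqref{eq:Y} and \eqref{eq:Yp} bound $\lambda\|Y_{tj}\|$ and $\lambda\|Y'_{tj}\|$ by $\sqrt{\Gamma\Lambda/Q}\le1$.

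The derivative of $x\mapsto\log\cosh(\lambda\sqrt x)$ is $\lambda\tanh(\lambda\sqrt x)/(2\sqrt x)$, which is decreasing. On $(0,r^2]$ it is at least
\[
\frac{\lambda^2\tanh(2\Lambda)}{4\Lambda}\ge\frac{\lambda^2}{8\Lambda}\ge\frac{2\lambda^2\Gamma}Q.
\]
It follows that $\cosh(\lambda\|y_t\|)\le\cosh(\lambda\|e_{t-1}\|)\exp(-2\lambda^2\Gamma E_t/Q)$ for $t\le\tau$. Combine this with \eqref{eq:err}, \eqref{eq:var}, and Lemma~\ref{lem:cosh}. The terms in $E_t$ cancel, leaving
\[
\E_t\cosh(\lambda\|e_t\|)\le e^{\lambda^2\nu_t}\cosh(\lambda\|e_{t-1}\|).
\]
Hence $\cosh(\lambda\|e_t\|)\exp(-\lambda^2\sum_{k\le t}\nu_k)$, stopped at $\tau$, is a nonnegative supermartingale starting at $1$. We conclude that
\[
\Pb[\tau\le T]\le e^\Lambda/\cosh(2\Lambda)\le2e^{-\Lambda}.
\]
Removing the conditioning and using \eqref{eq:anchor}, we have, except with probability $3e^{-\Lambda}$,
\begin{equation}\label{eq:final}
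\|\theta_T+u_T-\theta'_T\|\le\tfrac{17}4\,\bS\sqrt{\Gamma\Lambda/Q}.
\end{equation}

\textbf{Step 5: strongly convex losses.} Condition on the first $T-W$ steps and apply the convex case to the last $W$ steps, with initial point $\theta_{T-W}$. This gives \eqref{eq:final} with $\theta'_T$ replaced by the point $x_T$ of Appendix~\ref{app:couple} for $K=W$. If $W=T$, then $x_T=\theta'_T$.

Otherwise $\gamma^W\le Q^{-1/2}$. Since $Q\ge16\log5>e^2$, we also have $\eta W\ge1/\mu$ and $\Gamma\ge2$. By \eqref{eq:tail}, except with probability $e^{-\Lambda}$,
\[
\|x_T-\theta'_T\|\le\gamma^W\Big(\frac{4Gp}\mu+\frac{2\eta G\Lambda}b\Big)\le\frac{\bS}{\sqrt Q}\le\tfrac34\,\bS\sqrt{\Gamma\Lambda/Q}.
\]

In all three classes, after including the stopping rule, the noiseless output is within $5\bS\sqrt{\Gamma\Lambda/Q}$ of $\theta'_T$ except with probability $5e^{-\Lambda}=\delta$. Part 2 of Lemma~\ref{lem:gauss} proves Theorem~\ref{thm:replay}. \qed

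\subsection{The lower bound}\label{app:lower}

We give each retained sample a hidden bit that affects its loss only in a region that training is unlikely to visit. Retraining enters that region, and its endpoint has a kink as a function of the density of the bits. An algorithm with few queries cannot reproduce the kink.

Let $\alpha=-L,0,\mu$ in (N), (C), (SC) respectively, so that $\gamma=1-\eta\alpha$. Put $\beta_*=\eta LT_*$, $B=\eta\sum_{k<T}\gamma^k$, and $N=\min\{n,bT_*\}$. The hypotheses imply
\begin{equation}\label{eq:facts}
\beta_*\ge\tfrac12,\qquad\eta|\alpha|T_*\le2,\qquad|\alpha|B=|1-\gamma^T|\le1/p.
\end{equation}
Indeed, in (N) we have $\beta_*=\gamma(1-\gamma^{-T})\in[\frac12,2]$, since $\gamma\le2\le\gamma^T$. In (SC), $\eta\mu T_*=1-\gamma^T$ lies between $\frac12\min\{1,\eta\mu T\}$ and $1$. Case (C) is immediate.

\textbf{Step 1: the instance.} Let $\theta_0=0$ and define
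\[
g=\frac{pG}8,\quad D=\frac{\eta gT_*}{16},\quad
\psi(\theta)=\frac L2\min\{(\theta-D)_+,D\},\quad
F=\frac{LD}2=\frac{\beta_*g}{32},\quad\rho_0=\frac1{8\beta_*}\le\frac14.
\]
Retained sample $i$ has a bit $X_i\in\{0,1\}$ and loss derivative $\alpha\theta-g+X_i\psi(\theta)$. Each deleted sample has loss derivative $\alpha\theta+G/2$. All losses vanish at $0$. The derivatives have slopes in $[\alpha,\alpha+L/2]\subseteq[-L,L]$, so the losses belong to the class.

For $\rho\in[0,1]$, let $\Psi_\rho(y)=\gamma y+\eta g-\eta\rho\psi(y)$ be the mean retraining step at density $\rho$. Its slopes lie in $[0,\gamma]$. Let $y_t(\rho)$ be its $t$th iterate from $0$. This is nondecreasing in $t$ and nonincreasing in $\rho$. Set
\[
a=y_T(\rho_0),\qquad\cC=[0,a].
\]
Since $a\le gB$, \eqref{eq:facts} gives $|\alpha|a\le G/8$. Also $F\le G/256$, because $p\beta_*\le1$. Thus all gradients are bounded by $G$ on $\cC$. We draw the bits independently from $\mathrm{Bernoulli}(\rho)$, with $\rho\in I=[\rho_0/2,3\rho_0/2]$.

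\textbf{Step 2: retraining has a kink.} The projected iteration of $\Psi_\rho$ ends at $\bar y(\rho)=\min\{a,y_T(\rho)\}$. To see this, note that if $y_{t-1}(\rho)\le a\le y_t(\rho)$, then $\Psi_\rho(a)\ge a$ by monotonicity, so the projected iteration stays at $a$ from time $t$ on.

For $\rho\in I$ and $y\in[0,2D]$, we have $|\alpha y|\le g/4$ and $\rho\psi(y)\le g/4$, so $\Psi_\rho(y)\ge y+\eta g/2$. Hence $y_t(\rho)\ge2D$ for all $t\ge t_0=\lceil T_*/4\rceil$. From then on, $\psi=F$ along the trajectory. Since $t_0\le T_*/2$, for $\rho\in I$ with $\rho\ge\rho_0$ we get
\[
y_T(\rho_0)-y_T(\rho)\ge\eta F(\rho-\rho_0)\sum_{k<T-t_0}\gamma^k\ge\tfrac12BF(\rho-\rho_0).
\]
Thus, on $I$,
\begin{equation}\label{eq:kink}
a-\bar y(\rho)=0\ \text{ for }\rho\le\rho_0,\qquad
a-\bar y(\rho)\ge\tfrac12BF(\rho-\rho_0)\ \text{ for }\rho\ge\rho_0.
\end{equation}

Let $\hat\rho$ be the average of the $n-m$ bits. Given the bits, a retraining step before projection is $\Psi_{\hat\rho}$ plus a conditionally centered error of variance at most $\eta^2F^2\hat\rho/b$. The map $\Psi_{\hat\rho}$ is $\gamma$-Lipschitz and projection is nonexpansive, so
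\[
\E\big[(\theta'_T-\bar y(\hat\rho))^2\mid X\big]\le\frac{\eta^2F^2\hat\rho}b\sum_{k<T}\gamma^{2k}\le\frac{B^2F^2\hat\rho}{bT_*}.
\]
The same Lipschitz bound gives $|\bar y(\hat\rho)-\bar y(\rho)|\le BF|\hat\rho-\rho|$. Using $n-m\ge n/2$ and $\rho\le3\rho_0/2$, we obtain
\begin{equation}\label{eq:fluct}
\E|\theta'_T-\bar y(\rho)|\le BF\Big(\sqrt{\frac\rho{bT_*}}+\sqrt{\frac{2\rho}n}\Big)\le3BF\sqrt{\frac{\rho_0}N}.
\end{equation}

\textbf{Step 3: the transcript hides the bits.} Consider training with all bits equal to zero, and let $h_t$ be the fraction of hits at step $t$. While $\theta_{t-1}\le D$, we have $\theta_t\le(\theta_{t-1}+V_t)_+$, where $V_t=\eta(2g-Gh_t/2)$. If the run exceeds $D$, then the $V_t$ since its last visit to $0$ sum to more than $D$ at the first such time. For $\lambda=2b/(\eta G)$,
\[
\E e^{\lambda V_t}=\big[e^{p/2}(1-p+p/e)\big]^b\le1.
\]
Apply the maximal inequality for nonnegative supermartingales and take a union bound over the starting time. The run exceeds $D$ with probability at most
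\[
Te^{-\lambda D}=Te^{-pbT_*/64}\le\eps.
\]
When it does not, the same random choices give the same transcript for every setting of the bits, since the losses on $[0,D]$ do not depend on them.

\textbf{Step 4: the algorithm is nearly polynomial in $\rho$.} Put $\kappa=\lceil\log_2(1/\eps)\rceil$. Choose $c$ small enough that $Q\le N/(1200\kappa^2)^2$. Suppose, for a contradiction, that
\[
\sigma\le\sigma_1:=\frac{BF}{1000\kappa^2\eps}\sqrt{\frac{\rho_0}Q}.
\]
Add independent $\mathcal N(0,\sigma_1^2-\sigma^2)$ noise to the unlearned and retrained outputs. This preserves indistinguishability.

Let $P(\rho)$ be the probability that the resulting unlearned output is at most $a$, when the algorithm is given the all-zero transcript and its queries are answered using the true bits. We cut it off after $Q$ queries if necessary. Each query can be answered from at most one bit. By padding, we may assume that exactly $Q\le n-m$ distinct bits are read. In the order read, these bits $X_{(1)},\dots,X_{(Q)}$ are independent $\mathrm{Bernoulli}(\rho)$ variables. They are also independent of the all-zero transcript and of the algorithm's coins. Therefore $P(\rho)=\E_\rho\varphi(X_{(1)},\dots,X_{(Q)})$ for some $\varphi:\{0,1\}^Q\to[0,1]$ that does not depend on $\rho$.

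Let $\omega=\frac12\sqrt{\rho_0(1-\rho_0)/Q}$. Since $Q\ge1/\rho_0$, we have $\frac25\sqrt{\rho_0/Q}\le\omega\le\rho_0/2$. With $U_i=(X_{(i)}-\rho_0)/\sqrt{\rho_0(1-\rho_0)}$, a change of measure gives, for $|x|\le1$,
\[
P(\rho_0+\omega x)=\E_{\rho_0}\Big[\varphi\prod_{i=1}^Q\Big(1+\frac{xU_i}{2\sqrt Q}\Big)\Big].
\]
Products of distinct $U_i$ are orthonormal under $\rho_0$. By the Cauchy--Schwarz inequality, the coefficient of $x^j$ has absolute value at most $(2\sqrt Q)^{-j}\binom Qj^{1/2}\le2^{-j}$. Truncating at degree $\kappa$ and subtracting $\frac12$ gives a polynomial $\tilde P$ with
\[
\big|\tilde P(x)+\tfrac12-P(\rho_0+\omega x)\big|\le2^{-\kappa}\le\eps\qquad(|x|\le1).
\]

\textbf{Step 5: the contradiction.} By Step 3, giving the algorithm the true transcript changes $P(\rho)$ by at most $\eps$. By (F2), averaged over the bits, passing from the unlearned to the retrained output changes the probability by at most $2\eps$. The retrained output is at most $a$ with probability $\E\Phi((a-\theta'_T)/\sigma_1)$. By \eqref{eq:fluct}, replacing $\theta'_T$ by $\bar y(\rho)$ changes this by at most
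\[
\frac{3BF\sqrt{\rho_0/N}}{\sqrt{2\pi}\,\sigma_1}\le1200\kappa^2\eps\sqrt{Q/N}\le\eps.
\]
Adding the four errors, for $|x|\le1$,
\begin{equation}\label{eq:approx}
\Big|\tilde P(x)+\tfrac12-\Phi\Big(\frac{a-\bar y(\rho_0+\omega x)}{\sigma_1}\Big)\Big|\le5\eps.
\end{equation}
By \eqref{eq:kink}, $|\tilde P|\le5\eps$ on $[-1,0]$. Apply (F5) in the variable $2x+1$. Since $1+2/\kappa^2\le\cosh(2/\kappa)$, we get
\[
|\tilde P(\kappa^{-2})|\le5\eps\cosh2\le20\eps.
\]
On the other hand, \eqref{eq:kink} gives $a-\bar y(\rho_0+\omega\kappa^{-2})\ge BF\omega/(2\kappa^2)\ge200\eps\sigma_1$. By \eqref{eq:approx} and (F3),
\[
\tilde P(\kappa^{-2})\ge200\eps/3-5\eps>20\eps.
\]
This contradiction shows that $\sigma>\sigma_1$. Since $\Sigma_0=2GpB$, we have $BF\sqrt{\rho_0}=\Sigma_0\sqrt{\beta_*}/(512\sqrt8)$. Theorem~\ref{thm:lower} follows. \qed

\subsubsection{Proof of Corollary~\ref{cor}}\label{app:cor}

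The lower bound is Theorem~\ref{thm:lower}. For the upper bound, note that $w_0\le\Sigma_0$, because $pbT_*\ge1$. In (N), $2^{\eta LT}\le\gamma^T\le n$, so $\eta LT\le\log_2n$. In (SC), $T_*\ge\frac12\min\{T,1/(\eta\mu)\}$, so $W=O(T_*\log n)$. With \eqref{eq:facts}, this gives $\Gamma=\tilde O(\eta LT_*)$ and $\bS=\tilde O(\Sigma_0)$ in all three classes.

Apply Theorem~\ref{thm:replay} with $\lfloor Q/10\rfloor$ and $\delta/2$. If this budget is too small for that theorem, then $Q=\tilde O(\eta LT_*)$, and part 2 of Theorem~\ref{thm:r2d} with $K=0$ gives the stated rate.

Finally, $bK\le Q$ implies $K\le T_*/2$. Hence $\Sigma_K\ge\Sigma_0/2=w_0pbT_*/2\ge8w_K$, and part 3 of Theorem~\ref{thm:r2d} gives the last claim. \qed

\subsection{Unbounded domains}\label{app:unb}

A nonnegative function $F$ with $L$-Lipschitz gradient satisfies the standard inequality $\|\nabla F\|^2\le2LF$. Therefore
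\[
\|\nabla\ell(z;\theta_t)\|\le\sqrt{2L\ell_0}+L\|\theta_t-\theta_0\|.
\]
In (N), the right side grows by a factor of at most $1+\eta L$ per step. In (C) and (SC), let $F$ be the batch loss at step $t$. Expanding the square and using $\eta L\le1$ gives
\begin{align*}
\|\theta_t-\theta_0\|^2&\le\gamma\|\theta_{t-1}-\theta_0\|^2+2\eta\big(F(\theta_0)-F(\theta_{t-1})\big)+2\eta^2LF(\theta_{t-1})\\
&\le\gamma\|\theta_{t-1}-\theta_0\|^2+2\eta\ell_0.
\end{align*}
So $\|\theta_t-\theta_0\|^2$ is at most $2\eta t\ell_0$ in (C), and at most $2\ell_0/\mu$ in (SC). In every class, $\|\nabla\ell(z;\theta_t)\|\le G_t$ for all $z$ and every sequence of batches.

For part 1, \eqref{eq:step} now holds with $G_{t-1}$ in place of $G$. Thus $\|x_T-\theta'_T\|\le\sum_ta_th_t$, and Lemmas~\ref{lem:chern} and~\ref{lem:gauss} apply. For part 2, Appendix~\ref{app:replay} uses the gradient bound only at training iterates, where it holds with $G=G_T$.

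For part 3, we align the two runs at their final steps, as is usual for iterated random maps \cite{df}. Extend the coupled samples to $T+K$ steps. Let $x_t$ use $z_{tj}$ for $t\le T$ and $z'_{tj}$ afterwards, so that $x_{T+K}$ is the noiseless D2D output. Let step $k$ of retraining use the samples $z'_{K+k,j}$. The argument for \eqref{eq:step} gives
\[
\|x_{T+K}-\theta'_T\|\le\gamma^T\|x_K-\theta_0\|+2\eta G_T\sum_{K<t\le T}\gamma^{T+K-t}h_t,
\]
where $h_t$ is the fraction of hits at step $t$. The first term is at most $\gamma^T\sqrt{2\ell_0/\mu}$. The second is a weighted Bernoulli sum with mean at most $2G_Tp\gamma^K/\mu$ and weights at most $2\eta G_T\gamma^K/b$. Lemmas~\ref{lem:chern} and~\ref{lem:gauss} complete the proof of Theorem~\ref{thm:unb}. \qed

\section{Potential Future Directions}

Our bounds leave a logarithmic gap, and the lower bound does not cover budgets of several passes over the data. We also do not know whether the rate of Replay can be attained with a constant number of checkpoints, or with $O(Q)$ checkpoints when the iterates are projected.

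\end{document}
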